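# The Speed Limit for Safe Exploration of Nearly Flat Terrain

Claude

*Autonomous unpublished manuscript*

## Abstract

A rover that must remain able to return home has to examine the ground before driving on it, and this takes time. We ask how many sites it can visit in $T$ steps in a version of the Martian terrain model of Moldovan and Abbeel (2012). The grid is unbounded, the rover may wait, and the heights are Gaussian with covariance bounded above and below. In units of the climbing limit, a reading at distance $d$ has precision about $\kappa/d^2$.

With eight directions of motion, the optimal number of new sites per step tends to $\min\{1,\,4\pi\kappa/(9+2\pi\kappa)\}$ as $T\to\infty$ and then the terrain's roughness tends to zero. No policy, safe or not, is faster, and a policy with vanishing total risk attains this rate. For policies that pay the Moldovan–Abbeel reward correction from a bounded budget, evaluated under the current posterior, the optimal rate in the same limit is $\min\{1,\,2\pi\kappa/(8+\pi\kappa)\}$. Here, therefore, the correction can be improved by a factor of $16/9$ in sensor precision and by no more. The inverse-square law is critical: on sufficiently flat terrain, any faster power-law decay reduces the optimal coverage to $\Theta(T/\log T)$.

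## 1. Introduction

People who cross dangerous ground divide their time between moving and looking. A walker in a bog tests each foothold. A party about to cross a glacier may first visit several viewpoints and study the whole surface. Both must take more care on a long journey, because a risk that is acceptable once is unacceptable a million times. It is not obvious whether a traveller can keep a steady pace as the journey grows longer.

Moldovan and Abbeel (2012) gave a framework in which to ask this question. They call a policy safe if it preserves, with high probability, the ability to return home. They enforce safety by subtracting a reward correction for every uncertain transition. Their main experiment is a Mars rover whose measurement variance grows quadratically with distance. They note that their method may explore sub-optimally, but do not determine what is optimal.

Our first contribution is a speed limit for all policies in this model, together with a safe policy that attains it in the limit of long horizons and nearly flat terrain. Our second is the exact cost of the reward correction in the same limit. The correction charges for the chance that one move is blocked, whereas trapping the rover requires every exit to be blocked, and these events have different exponents. Our third contribution is to show that quadratic noise growth is the borderline for linear coverage. This last result also holds on moderately rough terrain with independent heights, provided that deep descents are allowed.

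Many later methods guarantee safety throughout exploration. Turchetta et al. (2016) and Wachi and Sui (2020) use Gaussian processes, Roderick et al. (2020) use analogies between state-action pairs, and Murali et al. (2026) use kernel regression. They bound from above the number of samples or steps that their algorithms need. We know of no earlier matching bounds on the rate of safe coverage under distance-dependent noise.

Limits on speed have been studied in robotics. Karaman and Frazzoli (2012) and Choudhury et al. (2015) find critical speeds in random forests, where the limit comes from the vehicle's dynamics. Majumdar et al. (2022) give general, numerically evaluated bounds on the performance that a sensor permits. Rolf et al. (2018) allocate sensing time in source seeking.

We borrow several tools. Our change of measure follows Lai and Robbins (1985). A logarithmic cost for many reliable decisions is familiar from noisy computation (Feige et al., 1994). We also use lattice-animal counting (Cox et al., 1993), disjoint percolation crossings (Kesten, 1982), and spanning-tree coverage (Gabriely and Rimon, 2001).

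## 2. Notation and Assumptions

The sites are the points of $\mathbb Z^2$. Each has $\Delta\in\{4,8\}$ neighbors, where $\Delta=8$ includes diagonal moves. We write $|z|$ for the Euclidean norm, while "within distance" refers to the maximum norm. A set is *$*$-connected* if it is connected when diagonal steps are allowed.

The rover starts at home, $S_0=0$. At each step it waits or attempts a move to a neighbor. A move from $x$ to $y$ succeeds if the heights satisfy
$$-b\le H_y-H_x\le 1,$$
and otherwise the rover stays at $x$. The climbing limit is our unit of height, and $b\in[2,\infty]$ is the descent limit.

Under the belief, $H=\mu+G$, where $\mu$ is deterministic and $G$ is a centered Gaussian field with covariance $\Sigma$. The belief has *roughness at most $r$* if $|\mu_x-\mu_y|\le r$ for all neighbors and
$$r_-^2\,\mathrm{Id}\preceq\Sigma\preceq r^2\,\mathrm{Id}\qquad\text{for some }r_->0 .$$
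Heights may be correlated, and the field need not be stationary.

At each time $t$ the rover reads every height $H_z$ with independent Gaussian noise of variance $1/k(z-S_t)$. We assume $0<k<\infty$ and
$$k(z)\,|z|^{\alpha}\to\kappa\quad\text{as }|z|\to\infty,$$
for some $\alpha,\kappa>0$. The Martian sensor of Moldovan and Abbeel has $\alpha=2$. The *precision* accumulated at $z$ is
$$I_t(z)=\sum_{t'\le t}k(z-S_{t'}).$$

Policies may be randomized and may use the entire history. In particular, they include every algorithm that replans after each step.

## 3. Problem Formulation

### 3.1. Exploration Objective

Let $N_T$ be the number of distinct sites among $S_0,\dots,S_T$. We wish to maximize $E[N_T]$. Our rates are expressed through the constants
$$\Gamma_j=\frac{j}{2(j+1)},\qquad \lambda_j=\pi\kappa\Gamma_j,\qquad \rho_j=\min\Big\{1,\frac{2\lambda_j}{2+\lambda_j}\Big\},\qquad j\in\{1,\Delta\}.$$

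### 3.2. Safety Constraint

Following Moldovan and Abbeel, a policy is *$\delta$-safe* if some return policy, started when the rover is recalled, reaches home with probability at least $\delta$. We require this for every stopping time used as the recall time.

The following theorem, proved in the appendix, applies even to policies that ignore safety.

**Theorem 1.** *Let $\alpha=2$. For every $\varepsilon>0$ there is $r_0>0$ such that, for every belief of roughness at most $r_0$ and all sufficiently large $T$, every policy satisfies*
$$E[N_T]\le(\rho_\Delta+\varepsilon)T .$$

The constant has a simple explanation. At precision $I$, a pit with $\Delta$ walls passes for flat ground with probability roughly $e^{-\Gamma_\Delta I}$. Almost every new site therefore needs precision $(\log T)/\Gamma_\Delta$ before it is entered.

One time step supplies a total precision of about $\pi\kappa\log T$ to the visited set. Steps that enter new sites are, on average, only half as useful: of any two sites, only the earlier one helps with the decision to enter the other. Hence $N_T/\Gamma_\Delta\lesssim\pi\kappa\,(T-N_T/2)$.

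### 3.3. The Cost of the Reward Correction

For a move that succeeds with probability $q$ under the belief, the Moldovan–Abbeel correction is $-2q(1-q)$. Let $q_t$ be the success probability of the move attempted at time $t$, given the whole history, with $q_t=1$ for waiting. The total charge is
$$C_T=\sum_{t<T}2q_t(1-q_t).$$
A certificate that subtracts these charges from a probability is vacuous once $E[C_T]>1$.

**Theorem 2.** *Let $\alpha=2$. For every $\varepsilon>0$ there is $r_0>0$ such that, for every belief of roughness at most $r_0$ and all sufficiently large $T$, every policy with $E[C_T]\le1$ satisfies*
$$E[N_T]\le(\rho_1+\varepsilon)T .$$

Theorem 2 concerns the use of the correction to certify a whole run. The algorithm of Moldovan and Abbeel instead renews its budget and its home state at every step. That algorithm is covered by Theorem 1.

## 4. Guaranteed Safe, Asymptotically Optimal Exploration

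To reach the speed limit, the rover should do its waiting while nearly all the surrounding ground is still unvisited. Our policy first surveys an area from a sparse network of stations and then sweeps it at full speed.

The policy has parameters $j\in\{1,\Delta\}$, $\eta\in(0,1/100]$ and $\theta,\zeta\in(0,1)$, and a precision $\Lambda$ proportional to $\log T$. Unless stated otherwise,
$$\theta=1-\eta,\qquad\zeta=\eta,\qquad\Lambda=\frac{(1+8\eta)\log T}{\Gamma_j}.\tag{1}$$
In all cases we set
$$s=\max\Big\{0,\ \frac{\Lambda}{\pi\kappa\log T}-\frac\theta2\Big\}+\zeta,\qquad \Lambda'=\frac{64\log T}{\eta^2}.$$

**Labels.** The *label* $\hat H_z$ is the precision-weighted average of the readings of $z$, taken at precision exactly $\Lambda$ and never revised. The *fine label* is defined in the same way at precision $\Lambda'$. The appendix explains how to stop at an exact precision.

Partition the grid into $2\times2$ *cells*. A cell is *clear* if $|\hat H_x-\hat H_y|\le\eta$ for all neighbors $x,y$ within distance 2 of it. Paths of clear cells use axis steps only.

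**Geometry.** Let $\ell=\lceil\log^2T\rceil$. A *district* is a square of $\ell\times\ell$ cells, with side $w=2\ell$. A *plot* is a square of $m\times m$ districts, where $m$ is a multiple of $\ell$ and the area is $A=(mw)^2=(1+o(1))\zeta T$. We place $\lceil2/\zeta\rceil$ plots in a row, with home near the center of the first.

In each district, choose a shortest left–right crossing and a shortest top–bottom crossing by clear cells. The *hub* is a site in a cell where they meet. The *core* is the hub's connected component of clear cells within the district. A *link* is a shortest path through clear cells between the hubs of two adjacent districts, staying within those districts. Ties are broken by a fixed rule.

Divide each plot into blocks of $\ell\times\ell$ districts. The hub of the lower-left district of each block is a *station*.

> **Algorithm 1: Survey and sweep**
>
> To *pause* is to wait until every site within distance $3w$ has precision at least $\Lambda$. Pause at the start and on every arrival at a hub.
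>
> 1. Go to the hub of the home district through clear cells, staying within the surrounding $3\times3$ districts.
> 2. For each plot in turn, travelling along links:
>    - **Survey.** Visit the stations row by row, waiting $\lceil s(\ell w)^2\rceil$ steps at each.
>    - **Sweep.** Visit the districts row by row from the bottom, alternating direction. In each, follow a cycle through all sites of the core.
>
> If a planned move $x\to y$ fails and $j=1$, stop permanently. If it fails and $j=\Delta$, *repair* it: wait for the fine labels within distance 2 of $x$, then go to $y$ within that window along edges whose fine labels differ by at most $1-3\eta/2$.
>
> Stop permanently if a required path does not exist, if a repair fails, or at time $T$.

**Theorem 3.** *Let $\alpha=2$ and $j\in\{1,\Delta\}$. For every $\varepsilon>0$ there are $\eta,r_0>0$ such that, for every belief of roughness at most $r_0$ and all sufficiently large $T$, Algorithm 1 has the following properties.*

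*(a) It is $(1-T^{-\eta})$-safe, even on any fixed terrain.*

*(b) $E[N_t]\ge\rho_jt-\varepsilon T$ for all $t\le T$.*

*(c) If $j=1$, then $E[C_T]\le2T^{-\eta}$.*

Thus Theorems 1 and 2 are both tight. Since $\Gamma_\Delta/\Gamma_1=2\Delta/(\Delta+1)$, paying the correction has the same effect on the rate as dividing $\kappa$ by $16/9$ when $\Delta=8$, or by $8/5$ when $\Delta=4$.

The rate $\rho_\Delta$ is also optimal for an independent geometric recall time $\tau$ with large mean. For the upper bound, average Theorem 1 over $\tau$. For the lower bound, apply (b) with $T=\lceil E[\tau]/\sqrt\varepsilon\rceil$ and let $\varepsilon\to0$.

## 5. Other Sensors and Terrains

### 5.1. The Critical Exponent

**Theorem 4.** *There are absolute constants $r_1,C>0$ with the following property. Suppose that either*

*(i) the belief has roughness at most $r_1$, or*

*(ii) the heights are independent $\mathcal N(0,r^2)$, with $0<r\le1/4$ and $b\ge2+Cr$.*

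*Fix $\delta<1$. The supremum of $E[N_T]$, over all policies or over $\delta$-safe policies, is $\Theta(T)$ if $\alpha\le2$ and $\Theta(T/\log T)$ if $\alpha>2$.*

*For $\alpha>2$, the upper bound holds for beliefs of any roughness $r$, provided that $b\ge2+Cr$.*

### 5.2. Martian Terrain

Moldovan and Abbeel use 20 m squares, a $5^\circ$ climbing limit, and measurement variance $10^{-6}(d+1\,\mathrm m)^2$. Taking $1.75$ m as the climbing limit for every move gives $\kappa\approx7.7\times10^3$.

With $\Delta=8$, full speed requires $\kappa\ge9/(2\pi)$ in general, and $\kappa\ge8/\pi$ when the correction is paid. Their sensor exceeds both thresholds by a wide margin. On nearly flat terrain it therefore supports almost one new site per step, with vanishing risk over the whole run. Any larger exponent in its noise law would make the asymptotic rate zero, however large $\kappa$ is.

## 6. Discussion

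In the flat limit, safety costs nothing in coverage rate, and correlations of the kind allowed in Section 2 do not change that rate. The results have the following limitations.

- The exact constants hold as $T\to\infty$ and then $r\to0$. We do not determine the exact constant at a fixed roughness, or for $\alpha>2$.
- The sensor has unlimited range and independent errors. Occlusion and systematic bias are not modelled.
- Algorithm 1 knows $T$, and its lower-order terms decay slowly. We make no claim about maps of practical size.

## Appendix

### Preliminaries

Let $(W_z)$ be independent standard Brownian motions, independent of the terrain and of the policy's random seed. Put $Y_z(v)=vH_z+W_z(v)$. We realize the reading of $z$ at time $t$ as
$$\frac{Y_z(I_t(z))-Y_z(I_{t-1}(z))}{k(z-S_t)},\qquad I_{-1}=0.$$
By independence of increments, this has the required law.

Between observed points, $Y_z$ is a Brownian bridge whose law does not depend on $H$, so the rover can simulate it. We may therefore assume that it sees $Y_z$ on all of $[0,I_t(z)]$. The label is
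$$\hat H_z=Y_z(\Lambda)/\Lambda=H_z+\xi_z,$$
where the $\xi_z$ are independent $\mathcal N(0,1/\Lambda)$ variables, independent of $H$. The fine label is $Y_z(\Lambda')/\Lambda'$. Both are defined at every site and do not depend on the rover's route.

Call a random set $B\subseteq\mathbb Z^2$ *$p$-sparse* if $P(F\subseteq B)\le p^{|F|}$ for every finite $F$.

**Lemma 5.**

*(a) If $X$ is a centered Gaussian field with covariance at most $v\,\mathrm{Id}$, then $\{z:|X_z|>h\}$ is $\sqrt2e^{-h^2/(4v)}$-sparse.*

*(b) The union of two $p$-sparse sets is $p'$-sparse, where $p'\to0$ as $p\to0$. The same holds for the set of sites within a fixed distance $D$ of a $p$-sparse set.*

*(c) For each $\eta>0$ there is $p>0$ such that the following holds for every $p$-sparse $B$, every site $x$ and every $n\ge1$. With probability at least $1-\eta e^{-n}$, every finite $*$-connected set $F\ni x$ with $|F|\ge n$ satisfies $|F\cap B|\le\eta|F|$.*

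*Proof.* (a) Diagonalizing the covariance gives $E\exp\big(\sum_{z\in F}X_z^2/(4v)\big)\le2^{|F|/2}$. Apply Markov's inequality.

(b) For the union, sum over the ways to split $F$ between the two sets. One part has at least $|F|/2$ elements, so $p'=2\sqrt p$ works. For the enlargement, choose at least $|F|/(4D+1)^2$ points of $F$ whose balls of radius $D$ are disjoint. Each ball must meet $B$, so $p'=((2D+1)^2p)^{1/(4D+1)^2}$ works.

(c) Walking around a spanning tree shows that at most $64^i$ $*$-connected sets of size $i$ contain $x$. Each has $2^i$ subsets. The failure probability is therefore at most $\sum_{i\ge n}(128p^\eta)^i$, which is at most $\eta e^{-n}$ for small $p$. ∎

### Proof of Theorem 1

We keep $j\in\{1,\Delta\}$ general where possible, for use in Theorem 2. Fix $\eta\in(0,1/100]$, take $r_0\le\eta/2$, and set
$$I_*=(1-5\eta)(\log T)/\Gamma_j .$$
Write $G=G'+r_-Z$, where $Z$ is standard Gaussian white noise independent of $G'$.

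A site $z$ is *defective* if
$$|G_z|>\eta/4,\qquad\text{or}\quad |Z_z|>I_*^{2/3},\qquad\text{or}\quad |W_z(I_*)|>I_*^{2/3}.$$
Neighboring sites that are not defective differ in height by at most $\eta$. A site is *regular* if no defective site lies within distance 2.

Let $U$ be the number of irregular sites visited by time $T$. For small $r_0$ and large $T$, parts (a) and (b) of Lemma 5 show that part (c) applies to the irregular sites. The visited set is $*$-connected and contains $0$. Taking $n=\lceil\sqrt T\rceil$ gives
$$E[U]\le\eta E[N_T]+O(\sqrt T).\tag{2}$$

Let $\tau_y$ be the time of the first visit to $y$. For $y\ne0$, call this visit *hasty* if $\tau_y\le T$, the site $y$ is regular, and $I_{\tau_y-1}(z)\le I_*$ for all $z$ within distance 1 of $y$. Denote this event by $\mathcal E_y$, and let $V$ be the number of hasty visits.

**Change of measure.** Let $u$ be a deterministic vector supported within distance 1 of $y$, with $\frac12\sum_zu_z^2=(1+2\eta)^2\Gamma_j$. Define a map $\Phi$ on the probability space by
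$$Z_z\mapsto Z_z+u_z/r_-,\qquad W_z(v)\mapsto W_z(v)-u_z\min(v,I_*).$$
It replaces $H$ by $H+u$. It preserves $Y_z$ on $[0,I_*]$ for every $z$, and preserves all of $Y_z$ when $u_z=0$.

For any event $\mathcal E\subseteq\mathcal E_y$, the Cameron–Martin formula gives
$$P(\Phi\mathcal E)=E\Big[1_{\mathcal E}\exp\sum_z\Big(u_zW_z(I_*)-\frac{u_z^2I_*}2-\frac{u_zZ_z}{r_-}-\frac{u_z^2}{2r_-^2}\Big)\Big].$$
Since $y$ is regular on $\mathcal E$, the exponent is at least $-(1+2\eta)^2\Gamma_jI_*-O(I_*^{2/3})$. Also $(1+2\eta)^2(1-5\eta)<1-\eta$. Hence, for large $T$, uniformly over $y$ and the policy,
$$P(\mathcal E)\le T^{1-\eta}P(\Phi\mathcal E).\tag{3}$$

**Hasty visits are rare.** Now take $j=\Delta$ and
$$u_y=-\frac{(1+2\eta)\Delta}{\Delta+1},\qquad u_z=\frac{1+2\eta}{\Delta+1}\quad\text{for each neighbor $z$ of $y$}.$$
Consider an outcome in $\mathcal E_y$. After the shift, each neighbor lies above $y$ by an amount in $[1+\eta,1+3\eta]$. So $y$ can be entered but not left.

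Every other affected edge has height difference at most $\eta+(1+2\eta)/5<1$, both before and after the shift. In the original run, the first attempt to enter $y$ succeeds. By induction on time, the two runs have the same observations and actions through time $\tau_y-1$. The shifted run therefore enters $y$ and is trapped.

A run can be trapped at only one site, so the events $\Phi\mathcal E_y$, each with its own shift, are disjoint. Summing (3) gives
$$E[V]\le T^{1-\eta}.\tag{4}$$

**Counting precision.** Let $k^*(x)$ be the maximum of $k$ over the sites within distance 1 of $x$ or of $-x$. This function is symmetric. Put
$$K_T=\sup_{|F|\le T+1}\sum_{x\in F}k^*(x).$$
For $\alpha=2$, the sites with $|x|\le\sqrt T$ have total weight $(\pi\kappa+o(1))\log T$, and any $T+1$ other sites have weight $O(1)$. A disc with about $T$ sites gives the matching lower bound, so $K_T=(\pi\kappa+o(1))\log T$.

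Consider the sum
$$Q=\sum_{y:\tau_y\le T}\ \sum_{t<\tau_y}k^*(y-S_t).$$
Each regular visited site $y\ne0$ whose visit is not hasty contributes at least $I_*$.

To bound $Q$ from above, split the times $t\le T$ into the $N_T$ times of first visits and the rest. Each of the remaining $T+1-N_T$ times contributes at most $K_T$. The first-visit times contribute one term for each unordered pair of visited sites, and hence at most $N_TK_T/2$ in total. Thus
$$I_*(N_T-1-U-V)\le Q\le(T+1-N_T/2)K_T .$$
Taking expectations and using (2) and (4),
$$\big((1-\eta)I_*+K_T/2\big)E[N_T]\le(T+1)K_T+O(T^{1-\eta}\log T).\tag{5}$$
It follows that
$$\frac{E[N_T]}T\le\Big(\frac{(1-\eta)(1-5\eta)}{\lambda_j}+\frac12\Big)^{-1}+o(1).$$
Together with $N_T\le T+1$, this proves the theorem for small $\eta$. ∎

### Proof of Theorem 2

Take $j=1$ in the preceding proof. Only (4) needs a replacement.

Guess that the move at time $t$ succeeds exactly when $q_t\ge1/2$, and call a wrong guess a *surprise*. Its conditional probability is $\min(q_t,1-q_t)\le2q_t(1-q_t)$. Let $\mathcal D_{xy}$ be the event that the first attempt at $x\to y$ occurs before time $T$ and is a surprise. Then
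$$\sum_{x,y}P(\mathcal D_{xy})\le E[C_T].$$

Let $\mathcal E_{xy}$ be the event that the first visit to $y$ is hasty and is made from $x$. Use the shift $u_y=-u_x=(1+2\eta)/2$. On $\mathcal E_{xy}$, this blocks the move $x\to y$. Every other affected edge has height difference at most $1/2+2\eta$ and remains passable in both directions.

The two runs therefore agree up to the first attempt at $x\to y$, and they make the same guess. The attempt succeeds in one run and fails in the other, so one of them lies in $\mathcal D_{xy}$. In other words, $\Phi(\mathcal E_{xy}\setminus\mathcal D_{xy})\subseteq\mathcal D_{xy}$. By (3),
$$P(\mathcal E_{xy})\le(1+T^{1-\eta})P(\mathcal D_{xy}).$$
Summing gives $E[V]\le2T^{1-\eta}E[C_T]$. So (5) holds with $j=1$, and the theorem follows. ∎

### Proof of Theorem 3

We use one lemma for safety and two for speed. Let $\Omega$ be the set of sites within distance 2 of the plots, so $|\Omega|=O(T)$. The *window* of $x$ consists of the 25 sites within distance 2 of $x$.

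**Lemma 6.** *Let $x$ lie in a clear cell, and let $y$ be an axis neighbor of $x$. Suppose that $\sum\xi_z^2\le2\Gamma_j(1-3\eta)^2$, where the sum is over the window of $x$. Then the window contains a path from $x$ to $y$ on which every edge has height difference at most $1-2\eta$. If $j=1$, the edge $xy$ is such a path.*

*Proof.* Translate so that $x=0$ and $y=g$, and let $f$ be a unit vector perpendicular to $g$. The window contains the following $\Delta$ edge-disjoint paths:

- the edge $0,g$;
- the paths $0,\ e,\ e+g,\ g$, one for each neighbor $e\ne\pm g$ of $0$;
- the path $0,\ -g,\ f-g,\ 2f-g,\ 2f,\ 2f+g,\ 2f+2g,\ f+2g,\ 2g,\ g$.

Suppose that each of the first $j$ paths has an edge with height difference greater than $1-2\eta$. Neighboring labels in the window differ by at most $\eta$. We thus obtain $j$ distinct edges $zz'$ with $|\xi_z-\xi_{z'}|>1-3\eta$.

Each component of the graph formed by these edges has at most $j+1$ vertices. For any $n$ numbers, the sum of all squared pairwise differences is at most $n$ times the sum of squares. Hence
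$$j(1-3\eta)^2<(j+1)\sum\xi_z^2,$$
which contradicts the hypothesis. ∎

**Proof of (a) and (c).** We have $P(\chi^2_{25}>v)=O(v^{12}e^{-v/2})$ and $(1-3\eta)^2(1+8\eta)\ge1+3\eta/2$. By a union bound, the noise condition of Lemma 6 holds at every site of the plots, except with probability $o(T^{-\eta})$.

A fine label has error greater than $\eta/4$ with probability at most $2T^{-2}$. So all fine labels in $\Omega$ are accurate to $\eta/4$, except with probability $O(1/T)$. Neither estimate depends on the terrain.

Suppose that both events hold. Lemma 6 applies to every planned move. If $j=1$, no planned move fails. If $j=\Delta$, the path from Lemma 6 passes the repair test, and every edge that passes this test has true height difference at most $1-\eta$. All repairs therefore succeed. By induction, the rover is always joined to home, within $\Omega$, by edges with height difference at most $1-\eta$.

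The return policy waits until fresh readings give precision $\Lambda'$ throughout $\Omega$. It then follows a path home whose estimated height differences are at most $1-\eta/2$. Unless a fresh estimate errs by more than $\eta/4$, which has probability $O(1/T)$, such a path exists and is passable. This proves (a).

If $j=1$, at most one move ever fails, and this happens with probability at most $T^{-\eta}$. Hence
$$E[C_T]\le2E\sum_{t<T}(1-q_t)\le2T^{-\eta},$$
which proves (c).

For speed, call the clear cells *$\theta$-connected* if both of the following hold:

1. Each district has at least $\theta\ell$ disjoint clear crossings in each direction, and each union of two adjacent districts has at least $\theta\ell$ disjoint clear crossings in its long direction.
2. The home cell belongs to an infinite connected set of clear cells.

**Lemma 7.** *With the parameters (1) and sufficiently small $r_0$, the clear cells are $\theta$-connected with probability at least $1-\eta-o(1)$.*

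*Proof.* Take $r_0\le\eta/2$. A cell that is not clear lies within distance 2 of a site with $|G_z+\xi_z|>\eta/4$. For large $T$, the field $G+\xi$ has covariance at most $2r_0^2\,\mathrm{Id}$. So, for small $r_0$, Lemma 5(c) applies to the non-clear cells on the lattice of cells.

By a union bound, with probability $1-O(Te^{-\ell})$, every $*$-connected set of at least $\ell$ cells in the plots has a clear fraction of at least $1-\eta$.

Suppose that one of the rectangles in condition 1 has fewer than $(1-\eta)\ell$ disjoint crossings. By Menger's theorem, fewer than $(1-\eta)\ell$ clear cells meet all its clear crossings. By planar duality, these cells and the non-clear cells contain a $*$-connected crossing in the other direction. That crossing has at least $\ell$ cells, which contradicts the bound on the clear fraction.

If condition 2 fails, then the home cell is not clear, or it is surrounded by a $*$-circuit of non-clear cells. A circuit of $n$ cells can be joined to the home cell by a segment of at most $n$ cells. In either case, some $*$-connected set containing the home cell is at least half non-clear. By Lemma 5(c), this has probability at most $\eta$. ∎

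**Lemma 8.** *Let $\alpha=2$, and fix any $\theta,\zeta\in(0,1)$ and any ratio $\Lambda/\log T$. Suppose that the clear cells are $\theta$-connected and that every planned move is completed, with $o(T)$ steps spent on repairs. Then, for large $T$,*
$$N_t\ge\frac{\theta t}{1+s}-2\zeta T\qquad\text{for all }t\le T.$$

*Proof.* We first check that the required routes exist.

A core contains a top–bottom crossing of its district, and hence every left–right crossing. It therefore has at least $\theta w^2$ sites. It also has a Hamiltonian cycle: start with the four-cycle in each cell and merge cycles along a spanning tree of the cells, each time replacing two facing edges by the two edges between them.

Since there are $\theta\ell$ disjoint crossings, the shortest has $O(\ell)$ cells. A long crossing of two adjacent districts meets the chosen perpendicular crossing in each. So links exist and have length $O(\ell)$.

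The links through the eight districts around the home district form a closed walk that surrounds it. The infinite cluster of the home cell must meet this walk, so the path in step 1 exists.

We next bound the time spent on one plot. Waiting at stations takes $(s+o(1))A$ steps. Touring the cores takes at most $A$ steps, and the links take $O(m^2\ell)=o(A)$ steps.

A pause lasts $O(w^2\log T)$ steps, because $k$ is at least a constant times $w^{-2}$ within distance $3w$. The survey and the transfers between phases enter $O(m^2/\ell)$ districts. With $R=mw$, only $O(m^2/\ell)$ districts lie within distance $R/\ell$ of the plot's boundary. All the corresponding pauses take $O(A\log T/\ell)=o(A)$ steps.

We claim that the remaining pauses of the sweep have length zero. Consider arrival at the hub of one of the remaining districts, and let $z$ be within distance $3w$ of that hub. The annulus
$$\mathcal A=\{x\in\mathbb R^2:\ \ell^2w\le|x-z|\le R/(2\ell)\}$$
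lies in the plot, and
$$\int_{\mathcal A}\frac{dx}{|x-z|^2}=2\pi\log\frac R{2\ell^3w}=(\pi+o(1))\log T .$$
On a block that meets $\mathcal A$, distances to $z$ vary by a factor $1+O(1/\ell)$. The rover waited at that block's station for at least as many steps as the block has sites. The survey therefore gave $z$ precision at least $(s\pi\kappa-o(1))\log T$.

The part of $\mathcal A$ more than $4w$ below $z$ lies in districts that have already been swept. It carries a fraction $1/2-o(1)$ of the integral. At least a fraction $\theta$ of the sites in each such district were toured, which gave $z$ a further $(\theta\pi\kappa/2-o(1))\log T$.

By the choice of $s$, the total is at least $\Lambda+(\zeta\pi\kappa-o(1))\log T$. This proves the claim.

Each plot thus takes at most $(1+s+o(1))A$ steps and contributes at least $\theta A$ sites. Counting completed plots proves the lemma. ∎

**Proof of (b).** A planned move $x\to y$ can fail only if $|\xi_x-\xi_y|>1-\eta$. For a given edge this has probability at most
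$$2e^{-\Lambda(1-\eta)^2/4}\le2T^{-1/2},$$
since $\Gamma_j<1/2$. By Markov's inequality, with probability $1-o(1)$ there are at most $T^{2/3}$ such edges in $\Omega$.

The plan uses each link and each core cycle a bounded number of times, so it uses each edge a bounded number of times. A repair takes $O(\log T)$ steps. The total repair time is therefore $o(T)$.

Combining this with the proof of (a) and Lemmas 7 and 8, with probability at least $1-\eta-o(1)$ we have
$$N_t\ge\frac{(1-\eta)t}{1+s}-2\eta T\qquad\text{for all }t\le T.$$
As $\eta\to0$, we have $1+s\to\max\{1,\ 1/2+1/\lambda_j\}=1/\rho_j$. This proves (b). ∎

### Proof of Theorem 4

**Upper bounds.** Only $\alpha>2$ needs proof. In that case $k^*$ is summable, so $K_T=O(1)$. Under (i), inequality (5) with $\eta=1/100$ gives $E[N_T]=O(T/\log T)$.

For arbitrary roughness $r$, replace the threshold $\eta/4$ in the definition of a defective site by $C_0r$. A large absolute constant $C_0$ preserves (2). Neighboring sites that are not defective now differ by at most $M=(2C_0+1)r$.

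Take $I_*=(\log T)/(M+2)^2$, and shift only the site $y$, by $u_y=-(M+2)$. After the shift, every neighbor lies above $y$ by an amount in $[2,2M+2]$. If $b\ge2+2M$, the two runs agree until the first attempt to enter $y$, and the shifted run is then trapped.

The density in the change of measure is at least $T^{-1/2-o(1)}$. So (4) and (5) hold with the new $I_*$, and again $E[N_T]=O(T/\log T)$. This proves the last assertion, with $C=4C_0+2$, and the upper bound under (ii).

**Clear cells.** For the lower bounds, take $j=1$ and $\eta=1/100$. Under (i), use the labels and clear cells of Section 4. Lemma 7 gives $\theta$-connectedness with probability bounded away from zero, and its proof works for any fixed $\zeta$.

Under (ii), take $\Lambda=\Lambda'$ and call a cell clear if its four labels lie in $[-0.48,0.48]$. Except with probability $O(1/T)$, all true heights in clear cells of $\Omega$ lie in $[-0.49,0.49]$. Every planned move then has height difference at most $1-2\eta$, and the safety proof of Theorem 3 applies.

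In case (ii), cells are clear independently. For large $T$, each is clear with probability at least $P(|\mathcal N(0,1)|\le1.9)^4>3/4$. We use two published facts about independent site percolation on $\mathbb Z^2$.

- Its critical probability is below $0.68$ (Wierman, 1995).
- At any fixed supercritical density there are $\theta,c>0$ such that, for large $\ell$, an $\ell\times\ell$ or $2\ell\times\ell$ rectangle has at least $\theta\ell$ disjoint open lengthwise crossings with probability at least $1-e^{-c\ell}$ (Kesten, 1982, Theorem 11.1).

Since $\ell\ge\log^2T$, a union bound gives condition 1 with probability $1-o(1)$. Condition 2 has probability bounded away from zero because the density is supercritical.

In both cases, then, the clear cells are $\theta$-connected with probability bounded away from zero, for a fixed $\theta>0$.

**Lower bounds.** If $\alpha=2$, Lemma 8 with a small fixed $\zeta$ gives $E[N_T]\ge cT$ for some $c>0$.

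If $\alpha<2$, the rover can add noise to simulate the sensor $\min\{k(z),1/(1+|z|^2)\}$. That sensor has exponent 2, so the previous case applies.

If $\alpha>2$, run depth-first search on the sites of clear cells in the plots. Before each move, wait $O(\log T)$ steps for all labels within distance 4, which determine whether the current and adjacent sites lie in clear cells. Stop if the home cell is not clear or if a move fails. The same safety proof applies.

When the cells are $\theta$-connected, at least $\theta A$ sites are reachable, and $A$ is proportional to $T$. Depth-first search visits $n$ of them within $2n$ moves. Hence $E[N_T]\ge cT/\log T$ for some $c>0$. ∎
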